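# Asynchronous SGD without Discrepancy: Optimal Communication-Free Agreement in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous workers hold models that are close but not equal. With a shared random seed, they can round these models to exactly the same vector without communicating. However, the known optimal rounding schemes take time exponential in the dimension $d$, and the known efficient ones lose a factor of about $\sqrt d$. We remove this gap.

We give a sampler for product distributions that runs in time $d^{1+o(1)}$ and whose disagreement probability is at most a constant times the Hellinger distance. For example, workers holding $a$ and $b$ draw exact samples from $N(a,I)$ and $N(b,I)$ that differ with probability at most $(1+o(1))\|a-b\|$. This yields an efficient version of the "spherical cube" rounding of Kindler, O'Donnell, Rao and Wigderson. It also yields efficient replicable mean estimation with $d^2$ rather than $d^3$ samples, and an efficient model transfer whose length is quadratic in the distance between the workers.

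Finally, two workers that each take $T$ stochastic gradient steps on a convex loss, and never communicate, can finish with identical models with probability $1-\rho$ and excess loss $O(\sqrt{d/T}/\rho)$. We prove that this rate is optimal.

## 1 Introduction

In asynchronous training every worker keeps its own copy of the model. The paper *Asynchronous SGD without Gradient Delay for Efficient Distributed Training* identifies the maximal pairwise distance between these copies as the quantity that governs convergence. It bounds this distance independently of the number of workers. Still, the copies remain different, and every merge moves a full $d$-dimensional vector through the switch. We ask what it costs to go from a small distance to distance zero. Can workers with close models obtain the same model, sending little or nothing, in roughly the time of a gradient step?

The natural approach is to round each coordinate to a randomly shifted grid. Two vectors $a,b$ are then separated with probability of order $\min(1,\|a-b\|_1)$, and the $\ell_1$ distance can be $\sqrt d$ times the Euclidean distance $\|a-b\|$. Kindler et al. (2008) achieve $2\pi\|a-b\|$, which is optimal up to a constant. They use correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007) in the whole $d$-dimensional space, and this takes exponential time.

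Hopkins et al. (2024) proved that optimal replicable mean estimation, in the sense of Impagliazzo et al. (2022), is computationally equivalent to such isoperimetric tilings. They point out that efficient tilings are not known. Under cryptographic assumptions, no efficient correlated sampler exists for arbitrary samplable distributions (Bun et al., 2023).

The situation is similar when a few bits may be sent. The protocol of Braverman & Rao (2011) transfers a sample at a cost close to the divergence between the two parties' distributions, but its search is exponential. The quantizers of Davies et al. (2021) send at least $d$ bits. Those of Mayekar et al. (2020) can send fewer, but then the sender and the receiver hold different vectors.

Our construction borrows three ideas:

- the Poisson representation of a sample (Li & El Gamal, 2018);
- the merging of particle lists along a tree (Lindsten et al., 2017);
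- the use of Hellinger distance for correlated sampling from products (Barak et al., 2008).

The new ingredient is a resampling rule. It shrinks any distribution to $S$ particles without bias, and it increases the expected squared Hellinger angle by a factor of only $1+O(1/\log^2S)$. This loss can be paid on all $\log d$ levels of a tree with $S=d^{o(1)}$.

Our contributions are the sampler (Theorem 3.5), the rounding schemes that it gives (Corollary 3.6), the model transfer (Theorem 3.7), and tight bounds for training with exact agreement (Theorems 3.8 and 3.9).

## 2 Algorithm Description

The workers share a random seed that is independent of their data. We count arithmetic operations on real numbers. Seed length and finite precision are treated in Appendix A.

### 2.1 Agreement without communication

Assume $d=2^L\ge2$, adding dummy coordinates if necessary, and place the coordinates at the leaves of a complete binary tree. The input at leaf $i$ is a probability density $p_i$ with respect to a fixed measure $\nu_i$. We call it *$\Lambda$-admissible* in either of two cases:

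- $\nu_i$ is counting measure on $\mathbb Z$, and $p_i$ is given as a list of at most $\Lambda$ atoms;
- $\nu_i$ is a probability measure that we can sample, and $p_i\le\Lambda$ can be evaluated.

Every node has a *label space* $(X,\nu)$ and its own shared Poisson process on $X\times(0,\infty)$ with intensity $\nu(dx)\,dt$. A point $(x,t)$ is called a *particle* with label $x$. Particles have names in a fixed countable set. For counting measure, the name is $(x,j)$ for the $j$-th point with label $x$. For a probability measure, it is the rank of $t$.

At an inner node, a label is a pair of names, one from each child, and $\nu$ is counting measure. The *value* of a leaf particle is its label. The value of an inner particle is the concatenation of the values of the two particles in its label.

For $\varepsilon\in(0,1]$ put

$$n=\Big\lceil 8\sqrt{(L+1)/\varepsilon}\Big\rceil,\qquad S=\lceil e^{4n}\rceil+1,$$

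$$\psi(s)=e^{\bar s}\min(\bar s,\,2n-\bar s)^2,\qquad \bar s=\min(s,\,2n-2),\quad s\ge0. \tag{1}$$

The function $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi\le e^{2n}$.

---

**Algorithm 1:** Tree sampler.

*Procedure* $\mathrm{Resample}(p)$:

1. Give each particle $(x,t)$ of the node the arrival time $\tau=t/p(x)$.
2. Find the first $S+1$ arrivals $\tau_1<\dots<\tau_{S+1}$.
3. Return the first $S$ particles, with probabilities $q_j\propto\psi(s_j)$, where $s_j=\ln(\tau_{S+1}/\tau_j)$.

*Procedure* $\mathrm{Sample}(p_1,\dots,p_d)$:

4. At each leaf $i$, set $q^i=\mathrm{Resample}(p_i)$.
5. At each inner node $v$ with children $v',v''$, set $q^v=\mathrm{Resample}(q^{v'}\otimes q^{v''})$.
6. Apply line 1 to $q^{\rm root}$, using one more shared Poisson process. The first arrival names a root particle. Return its value.

---

Line 3 lets particles enter and leave a list with weight zero, so a small change of the input never makes the weights jump. The only hard decision is made once, in line 6.

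We write $\mathrm{Round}(a)$ for the output of Algorithm 1 on the two-point distributions

$$p_i(k)=\cos^2\big(\pi(k-a_i)/2\big),\qquad k\in\mathbb Z,\ |k-a_i|<1. \tag{2}$$

### 2.2 SGD without discrepancy

Each worker runs Algorithm 2 on its own samples and at its own speed. The phases follow the localization method of Feldman et al. (2020). Rounding returns the workers to a common point after each phase.

---

**Algorithm 2:** Worker procedure. Input: $T\ge2$, $\mu>0$, grid widths $h_k$.

1. Set $x_0=0$ and $K=\lfloor\log_2T\rfloor$.
2. For $k=1,\dots,K$, perform lines 3–5.
3. Set $T_k=\lfloor T/2^k\rfloor$, $\mu_k=16^k\mu$ and $z_1=x_{k-1}$.
4. For $t=1,\dots,T_k$, compute a stochastic gradient $g_t$ at $z_t$ and set $z_{t+1}=x_{k-1}-(g_1+\dots+g_t)/(\mu_kt)$.
5. Set $x_k=h_k\,\mathrm{Round}(z_{T_k+1}/h_k)$, with $\varepsilon=1$ and a fresh part of the shared seed.
6. Return $x_K$.

---

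## 3 Analysis

Our main result is Theorem 3.5. Its bound involves the square root of a sum of squares over the coordinates. Sampling each coordinate separately gives a plain sum, which accounts for the factor $\sqrt d$. All proofs are in Appendix A.

For two probability densities define

$$D(p,p')=2\arccos\int\sqrt{pp'}\,d\nu .$$

This is twice the geodesic distance between $\sqrt p$ and $\sqrt{p'}$ on the unit sphere of $L^2(\nu)$. We use three standard facts:

$$\|\sqrt p-\sqrt{p'}\|_2\le \tfrac12D(p,p'),\qquad \|p-p'\|_1\le D(p,p'), \tag{3}$$

$$D(p\otimes r,\,p'\otimes r')^2\le D(p,p')^2+D(r,r')^2. \tag{4}$$

The first compares a chord with an arc, and the second follows from it by Cauchy–Schwarz. For (4), take the tensor product of the two geodesics; their squared speeds add.

We begin with the law of a single list.

**Lemma 3.1.** *In $\mathrm{Resample}(p)$, the labels of the first $S+1$ arrivals are i.i.d. with density $p$ and independent of the arrival times. The numbers $s_1,\dots,s_S$, taken in random order, are i.i.d. exponential with mean 1. In particular, a particle drawn from $q$ has a label with density $p$.*

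The next lemma explains the choice of $\psi$. On average, its logarithmic derivative is very close to 1.

**Lemma 3.2.** *Let $\kappa=\psi'/\psi-1$ and $\kappa_j=\kappa(s_j)$. Then*

$$E\sum_{j=1}^Sq_j\big[(1+\kappa_j)^2+\kappa_j^2\big]\le J:=1+64/n^2 .$$

Now we compare two workers at one node. Their lists are probability vectors on the particles of the same Poisson process.

**Lemma 3.3.** *For any probability densities $p,p'$,*

$$E\,D\big(\mathrm{Resample}(p),\mathrm{Resample}(p')\big)^2\le J\,D(p,p')^2 .$$

Applying this along the tree gives the following.

**Lemma 3.4.** *Let $q^v$ and $q'^v$ be the lists computed from inputs $(p_i)$ and $(p_i')$. For every node $v$,*

$$E\,D(q^v,q'^v)^2\le e^{\varepsilon}\sum_{i\text{ below }v}D(p_i,p_i')^2 .$$

*Moreover, let $Z_v$ be the particle at $v$ from which the first output is built. Given the randomness at heights at most $\ell$, the particles $Z_v$ at height $\ell$ are independent with laws $q^v$.*

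**Theorem 3.5.** *On $\Lambda$-admissible inputs, Algorithm 1 returns an exact sample from $p_1\otimes\dots\otimes p_d$. For any two such inputs,*

$$\Pr\big[\mathrm{Sample}(p)\ne\mathrm{Sample}(p')\big]\le(1+\varepsilon)\Big(\sum_{i=1}^dD(p_i,p_i')^2\Big)^{1/2}.$$

*The expected numbers of operations and of shared random reals are at most $\Lambda d\exp\big(O(\sqrt{\log d/\varepsilon})\big)$.*

For constant $\Lambda$, the choice $\varepsilon=1/\sqrt{\log_2 d}$ gives the factor $1+o(1)$ in time $d^{1+o(1)}$.

**Corollary 3.6.** *There are random maps on $\mathbb R^d$, computable with $d\exp(O(\sqrt{\log d/\varepsilon}))$ expected operations, with the following properties for all $a,b$.*

1. *$\mathrm{Round}(a)\in\mathbb Z^d$, $\|\mathrm{Round}(a)-a\|_\infty<1$, and*
$$\Pr[\mathrm{Round}(a)\ne\mathrm{Round}(b)]\le(1+\varepsilon)\pi\|a-b\|.$$
2. *$\mathrm{Gauss}(a)\sim N(a,I)$, and*
$$\Pr[\mathrm{Gauss}(a)\ne\mathrm{Gauss}(b)]\le(1+\varepsilon)\|a-b\|.$$
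3. *$\mathrm{Tile}(a)\in\mathbb Z^d$, $\|\mathrm{Tile}(a)-a\|_\infty\le1$, $\mathrm{Tile}(a+z)=\mathrm{Tile}(a)+z$ for $z\in\mathbb Z^d$, and*
$$\Pr[\mathrm{Tile}(a)\ne\mathrm{Tile}(b)]\le(1+\varepsilon)2\pi\|a-b\|.$$

Part 2 is optimal up to a constant, because any coupling fails with probability at least the total variation distance. That distance is asymptotic to $\|a-b\|/\sqrt{2\pi}$ as $b\to a$. Part 3 gives a lattice tiling and recovers the constant $2\pi$ of Kindler et al. (2008), up to the factor $1+\varepsilon$.

For mean estimation, suppose that two workers each have $N$ samples from a distribution with covariance at most $I$. Their empirical means are at expected distance at most $\sqrt{2d/N}$. Let them round on a grid of width $\alpha/(2\sqrt d)$. By part 1, $N=O(d^2/(\rho^2\alpha^2))$ samples give identical estimates with probability $1-\rho$ and root mean square error at most $\alpha$. This matches the lower bound of Hopkins et al. (2024) up to logarithmic factors. Coordinatewise rounding needs $d^3$ in place of $d^2$.

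Lemma 3.4 also controls the case of distant vectors. The following protocol combines it with the use of erasure codes for file synchronization by Irmak et al. (2005).

**Theorem 3.7.** *Let $\Delta\le\sqrt d$, $\delta\in(0,1/2)$ and $\varepsilon=1$. A worker holding $a$ can compute one message of*

$$O\big((\Delta^2+\log(d/\delta))\log^2(d/\delta)\big)$$

*bits from which any worker holding $b$, with $\|a-b\|\le\Delta$, recovers $\mathrm{Round}(a)$ with probability at least $1-\delta$. Both workers use $d^{1+o(1)}\,\mathrm{polylog}(1/\delta)$ operations.*

Replacing $\delta$ by $\delta/W$, one broadcast serves $W$ workers. Up to logarithms, its length depends only on their maximal pairwise distance, measured in grid units.

### 3.1 Training with exact agreement

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^*$ of norm at most $B$. Workers have independent stochastic gradient oracles that satisfy $Eg(x)\in\partial f(x)$ and $E\|g(x)\|^2\le G^2$. The law of $g(x)$ is the same for all workers.

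**Theorem 3.8.** *The parameters of Algorithm 2 can be chosen to give either of the following guarantees.*

1. *For $\rho\in(0,1)$, with no communication, any two workers return the same vector with probability at least $1-\rho$, and*
$$Ef(x_K)-f(x^*)=O\Big(\frac{GB}{\rho}\sqrt{\frac dT}\Big).$$
2. *Suppose that $\|g\|\le G$ almost surely, $W\ge2$, $1\le\beta\le d$ and $\delta\in(0,1/2)$. Worker 1 broadcasts $O(\beta\log^4(dWT/\delta))$ bits in total, and the others replace line 5 by decoding. Then all $W$ workers return the same vector with probability at least $1-\delta$, and the output of worker 1 satisfies*
$$Ef(x_K)-f(x^*)=O\Big(GB\sqrt{\frac{d\log(WT/\delta)}{\beta T}}\Big).$$

Unlimited computation does not improve part 1. The next theorem is an optimization counterpart of the lower bound of Hopkins et al. (2024). We prove it directly, using the rotation argument of Kindler & O'Donnell (2012).

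**Theorem 3.9.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $e^{-d}\le\rho\le1/8$ and $T\ge d/\rho^2$. Suppose that two workers run the same $T$-query algorithm with a shared seed and no communication, and agree with probability at least $1-\rho$ on every instance. Then on some instance the expected excess loss is at least $c\,GB\sqrt{d/T}/\rho$.*

## 4 Conclusions

A small Euclidean distance between workers can be turned into exact agreement at the optimal rate, in almost-linear time. The same sampler makes spherical-cube rounding and sample-optimal replicable mean estimation efficient.

The results are asymptotic. The constants in (1) are far too large for direct use, and we report no experiments. Theorem 3.8 concerns agreement and does not claim a speedup from additional workers. It remains open whether time $d\,\mathrm{polylog}\,d$ is possible.

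## References

- *Asynchronous SGD without Gradient Delay for Efficient Distributed Training.* Manuscript.
- B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, D. Steurer. Rounding parallel repetitions of unique games. FOCS, 2008.
- M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC, 2023.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
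- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- U. Irmak, S. Mihaylov, T. Suel. Improved single-round protocols for remote file synchronization. INFOCOM, 2005.
- G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. J. Comput. Graph. Stat., 2017.
- P. Mayekar, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators. arXiv:2011.12160, 2020.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

## Appendix A Proofs

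### Proof of Lemma 3.1

By the mapping theorem, the points $(x,t/p(x))$ with $p(x)>0$ form a Poisson process with intensity $p(x)\nu(dx)\,d\tau$. This is a rate-one process with i.i.d. marks of density $p$. Given $\tau_{S+1}$, the earlier arrivals, in random order, are i.i.d. uniform on $(0,\tau_{S+1})$. The weights depend only on the arrival times, so they are independent of the labels. ∎

### Proof of Lemma 3.2

Write $\psi(s)=e^s\phi(s)^2$, so that $\kappa=2\phi'/\phi$. The function $\phi$ equals $s$ on $[0,n]$, equals $2n-s$ on $[n,2n-2]$, and equals $2e^{-(s-2n+2)/2}$ afterwards. For an exponential variable $s$,

$$m:=E\psi=\int\phi^2=\frac{2n^3+4}3,\qquad E[\psi\kappa]=\int2\phi\phi'=0,\qquad E[\psi\kappa^2]=4\int\phi'^2\le8n .$$

Take the $s_j$ in random order. Put $\psi_j=\psi(s_j)$, $Y=\sum_{j=2}^S\psi_j$ and $M=EY=(S-1)m$.

We first bound $EY^{-2}$. Let $\xi=Me^{-2n}$. Then $\xi\ge me^{2n}\ge1000$ and $M\le\xi^2$. Since $0\le\psi\le e^{2n}$, the Chernoff bound gives $\Pr[Y\le M/2]\le e^{-\xi/8}$.

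Also $\psi(s)\ge\min(s,1)^2$, and $\min(s,1)$ stochastically dominates a uniform variable on $[0,1]$. Comparing with the maximum of $S-1$ such variables gives $EY^{-4}\le(S-1)/(S-9)\le2$. By Cauchy–Schwarz,

$$EY^{-2}\le\frac4{M^2}+\sqrt2\,e^{-\xi/16}\le\frac5{M^2}\le\frac6{(Sm)^2}.$$

Since $Y$ is independent of $s_1$,

$$E\sum_jq_j\kappa_j^2\le S\,E[\psi\kappa^2]\,EY^{-1}\le\frac{8\sqrt6\,n}m\le\frac{30}{n^2}.$$

For the linear term, we subtract $E[\psi_1\kappa_1/Y]=0$ and use $\kappa\ge-1$:

$$E\sum_jq_j\kappa_j=S\,E\frac{\psi_1\kappa_1}{\psi_1+Y}=-S\,E\frac{\psi_1^2\kappa_1}{Y(\psi_1+Y)}\le S\,e^{2n}m\,EY^{-2}\le e^{-2n}.$$

The quantity in the lemma is therefore at most $1+2e^{-2n}+60/n^2\le J$. ∎

### Proof of Lemma 3.3

Let $\alpha=D(p,p')/2$. We may assume $\alpha\in(0,\pi/2]$. Join the densities by the geodesic

$$\sqrt{p_\theta}=\frac{\sin((1-\theta)\alpha)\sqrt p+\sin(\theta\alpha)\sqrt{p'}}{\sin\alpha},\qquad0\le\theta\le1 .$$

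For $0<\theta<1$, the score $v=\partial_\theta\ln p_\theta$ has mean $0$ and variance $4\alpha^2$ under $p_\theta$. Let $q(\theta)=\mathrm{Resample}(p_\theta)$, using the same Poisson process for all $\theta$.

*The path $\sqrt{q(\theta)}$ is almost surely Lipschitz.* Give the particle $(x,t)$ the rate $r(\theta)=p_\theta(x)/t$, and let $r_*(\theta)$ be the $(S+1)$-th largest rate. We have $p_\theta\ge p/4$ for $\theta\le1/2$ and $p_\theta\ge p'/4$ for $\theta\ge1/2$. Hence $r_*$ is bounded away from zero.

Since $p_\theta\le2(p+p')$, only finitely many particles ever reach this lower bound. Their rates are smooth in $\theta$. It follows that $r_*$ is Lipschitz, and so is each unnormalized amplitude

$$\sqrt{\psi\big(\ln\max(1,r/r_*)\big)}.$$

All amplitudes vanish together only if the top $S+1$ rates coincide. In that case three particles have $(t_1,t_2,t_3)$ in the cone over the smooth curve $(p_\theta(x_1),p_\theta(x_2),p_\theta(x_3))$. This cone is Lebesgue-null in $\mathbb R^3$ for all labels, so the expected number of such triples is zero. Thus the amplitude vector almost surely stays away from zero on $[0,1]$, and normalizing it preserves the Lipschitz property.

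*The speed of the path.* Fix $\theta\in(0,1)$. Almost surely there are no ties, so the first $S+1$ particles are locally constant in $\theta$, and $\psi$ is differentiable at each $s_j$. Let $v_1,\dots,v_{S+1}$ be the scores of their labels. Then $\dot s_j=v_j-v_{S+1}$.

The derivative $\partial_\theta\ln q_j$ equals $(1+\kappa_j)\dot s_j$ minus the $q$-average of these numbers. A variance is at most the second moment about any point. We choose the point $-v_{S+1}$ and get

$$4\|\partial_\theta\sqrt q\|_2^2=\sum_jq_j(\partial_\theta\ln q_j)^2\le\sum_jq_j\big((1+\kappa_j)v_j-\kappa_jv_{S+1}\big)^2 .$$

By Lemma 3.1, the $v_j$ are i.i.d., centered, and independent of the arrival times. The cross terms therefore vanish in expectation, and Lemma 3.2 bounds the expectation of the right side by $4\alpha^2J$.

Geodesic distance is at most path length, so

$$E\,D(q(0),q(1))^2\le\int_0^1E\,4\|\partial_\theta\sqrt q\|_2^2\,d\theta\le J\,D(p,p')^2 .\qquad∎$$

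### Proof of Lemma 3.4

The process at a node is independent of the processes below it. By induction, Lemma 3.3 and (4) give the first claim with the factor $J^{\ell+1}$ at height $\ell$. Moreover, $J^{L+1}\le\exp(64(L+1)/n^2)\le e^\varepsilon$.

The second claim holds at the root, because the first arrival in line 6 has a label with law $q^{\rm root}$. Suppose that it holds at height $\ell\ge1$, and average over the independent processes at that height. By Lemma 3.1, the labels of the $Z_v$ are then independent with laws $q^{v'}\otimes q^{v''}$. This is the claim at height $\ell-1$. ∎

### Proof of Theorem 3.5

*Exactness.* Apply the second part of Lemma 3.4 at height 0, and then Lemma 3.1 at each leaf.

*Agreement.* Condition on the two root lists $q,q'$. Line 6 selects $\arg\min_zE_z/q_z$, where the $E_z$ are i.i.d. exponential. If $q_z,q_z'>0$, both workers select $z$ with probability

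$$\Big(\sum_y\max\big(q_y/q_z,\;q_y'/q_z'\big)\Big)^{-1}\ge\frac{\min(q_z,q_z')}{\sum_y\max(q_y,q_y')}.$$

Put $\eta=\|q-q'\|_1/2$ and sum over $z$. The workers agree with probability at least $(1-\eta)/(1+\eta)\ge1-2\eta$. By (3), they disagree with probability at most $D(q,q')$. Now apply Jensen's inequality, Lemma 3.4 and $e^{\varepsilon/2}\le1+\varepsilon$.

*Time.* An inner node has $S^2$ labels of positive weight, and only the first $S+1$ points of each label can matter. Discrete leaves and line 6 are handled in the same way.

At any other leaf, read the points in order of increasing $t$. Stop when $t/\Lambda$ exceeds the current $(S+1)$-th arrival time. Since $E\tau_{S+1}=S+1$, this reads $O(\Lambda S)$ points in expectation. The total cost is $\Lambda dS^{O(1)}$.

*Seed.* At a discrete node, one execution reads at most $\Lambda S^{O(1)}$ uniform variables, which generate the gaps between points. Their keys, a label and an index, are determined by the input and the lower nodes.

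At a discrete leaf, the labels are handled in the same way as at an inner node. Encode the keys as distinct integers $k$, let $m'$ be twice the number of keys that one execution can read, and set

$$U(k)=\sum_{j<m'}c_jk^j\bmod1,$$

with independent uniform coefficients $c_j\in[0,1)$ for each node. A nonsingular integer matrix preserves the uniform measure on the torus. Applying this to the Vandermonde matrix shows that any $m'$ of these values are independent and uniform. Hence the joint law of any two executions is unchanged. Fast multipoint evaluation keeps the cost within the stated bound, apart from factors logarithmic in the number of atoms of a discrete leaf. Those factors do not arise in our applications, where such leaves have two atoms. ∎

*Finite precision for Round.* Take $\varepsilon$ constant. The gap $\ln(\tau_{j+1}/\tau_j)$ is exponential with rate $j$. Thus, except with probability $\delta$, all gaps with $j\le S+1$ exceed $g=\delta/(dS^{O(1)})$, and all uniform variables that are read lie in $[g,1-g]$.

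On this event, an error $e\ll g$ in the incoming log-weights does not change the selected particles. It causes an error $O(e/g)$ in the outgoing log-weights, because $0\le\psi'/\psi\le1+2/s$. So $O(\log^2(d/\delta))$ significant bits reproduce the exact output. The only longer numbers occur in the evaluation of $U(k)$, and their total length is $d^{1+o(1)}\log((2+\|a\|_\infty)/\delta)$.

### Proof of Corollary 3.6

For the distributions (2), the vector $\sqrt{p_i}$ moves along the unit sphere with speed $\pi/2$ as $a_i$ varies. Hence $D(p_i,p_i')\le\pi|a_i-b_i|$, and part 1 follows.

For part 2, put $Q=\lceil1/\varepsilon\rceil$ and $c=Q\,\mathrm{Round}(a/Q)$. With an independent seed, run Algorithm 1 on the laws $N(a_i-c_i,1)$ and add $c$ to the result. These laws have densities $O(Q^2)$ with respect to the standard Cauchy distribution. Given $c$, the output is exactly $N(a,I)$.

The square root of a unit-variance Gaussian density moves with speed $1/2$ as the mean varies. So if both workers have the same $c$, then $D(p_i,p_i')\le|a_i-b_i|$. The total disagreement probability is at most $(1+\varepsilon)(1+\pi\varepsilon)\|a-b\|$. It remains to rescale $\varepsilon$.

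For part 3, sample $u\in[-\frac12,\frac12)^d$ from the densities $2\cos^2(\pi(u_i-a_i))$, and return the integer vector nearest to $a-u$. The densities depend only on $a$ modulo $\mathbb Z^d$, which gives the translation property. Their square roots move with speed $\pi$, so $D(p_i,p_i')\le2\pi|a_i-b_i|$.

Suppose that the workers obtain the same $u$ but different outputs. Then some $a_i-u_i$ is within $\|a-b\|$ of a half-integer, where the density vanishes quadratically. This has probability $O(d\|a-b\|^3)$. Divide the segment $[a,b]$ into equal pieces and apply the union bound. The extra term vanishes as the number of pieces grows. ∎

### Proof of Theorem 3.7

Let $y=\mathrm{Round}(a)$, and let $y_v$ be its restriction to the leaves below $v$. The receiver computes its own lists $q'^v$ from $b$. Call $v$ *missed* if $q'^v(Z_v)=0$. If $v$ is not missed, then $y_v$ is the value of a particle in the receiver's list.

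By Lemma 3.4, the events that nodes of one height are missed are conditionally independent. Their conditional probabilities depend on disjoint subtrees, so the events are also independent unconditionally. Furthermore,

$$\Pr[v\text{ is missed}]\le E\|\sqrt{q^v}-\sqrt{q'^v}\|_2^2\le\frac{e\pi^2}4\sum_{i\text{ below }v}(a_i-b_i)^2 .$$

The number $X$ of missed nodes at one height therefore satisfies $E2^X\le e^{7\Delta^2}$. Put $r=\lceil11\Delta^2+\log_2(2L/\delta)\rceil$. With probability at least $1-\delta/2$, each positive height has at most $r$ missed nodes.

Choose a prime $P>4dS/\delta+1$ with $\log P=O(\log(d/\delta))$. Take shared independent uniform coefficients $c_i\in\mathbb F_P\setminus\{0\}$, and define the fingerprint

$$F_v=\sum_{i\text{ below }v}c_iy_i\bmod P .$$

A wrong value in the receiver's list differs from $y_v$ by less than $\Delta+2<P/2$ in each coordinate. It therefore has fingerprint $F_v$ with probability at most $1/(P-1)$. There are at most $2dS$ values, so with probability at least $1-\delta/2$ there is no false match.

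At each height, number the nodes $v_1,v_2,\dots$. The message consists of the sums $\sum_jF_{v_j}j^t\bmod P$ for $0\le t<2r$, at every height. It has the stated length.

The receiver works downwards from the root. A match in its list at $v$ reveals $y_v$, and with it all fingerprints below $v$. Thus the only unknown fingerprints at a given height belong to the root or to children of missed nodes. There are at most $2r$ of them, and the message determines them through a Vandermonde system.

At an unresolved leaf, $F_i$ gives $y_i$ modulo $P$. This determines $y_i$, since $|y_i-b_i|<P/2$. With fast polynomial arithmetic, forming and solving the Vandermonde systems takes quasi-linear time. ∎

### Proof of Theorem 3.8

Let $\hat x_k$ minimize $f(x)+\frac{\mu_k}2\|x-x_{k-1}\|^2$. The function $f$ is $G$-Lipschitz, so the subgradient $\gamma=\mu_k(x_{k-1}-\hat x_k)\in\partial f(\hat x_k)$ has norm at most $G$. Within phase $k$ put

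$$y_t=\mu_kt\,(z_{t+1}-\hat x_k)=\sum_{i\le t}(\gamma-g_i).$$

By monotonicity of $\partial f$, the inner product $\langle y_{t-1},\gamma-g_t\rangle$ has nonpositive conditional mean. Hence $E\|y_t\|^2\le4G^2t$. Given $x_{k-1}$, this means

$$E\|z_{T_k+1}-\hat x_k\|^2\le\frac{4G^2}{\mu_k^2T_k}. \tag{5}$$

*Excess loss.* Suppose that $dh_k^2=O\big(A\,8^kG^2/(\mu_k^2T)\big)$ for some $A\ge1$. By (5) and Corollary 3.6, the same bound holds for $E\|x_k-\hat x_k\|^2$. The definition of the minimizers gives

$$f(\hat x_1)\le f(x^*)+8\mu B^2,\qquad f(\hat x_{k+1})\le f(\hat x_k)+8\mu_k\|x_k-\hat x_k\|^2 .$$

Sum these inequalities and add $f(x_K)\le f(\hat x_K)+G\|x_K-\hat x_K\|$. Since $\mu_k=16^k\mu$ and $2^K\ge T/2$,

$$Ef(x_K)-f(x^*)=O\Big(\mu B^2+\frac{AG^2}{\mu T}\Big).$$

For $\mu=(G/B)\sqrt{A/T}$ this is $O(GB\sqrt{A/T})$.

*Part 1.* Take $h_k=19\cdot2^kG/(\rho\mu_k\sqrt{T_k})$, so that $A=d/\rho^2$. If two workers share $x_{k-1}$, their last iterates in phase $k$ are conditionally i.i.d. By (5), the expected distance between them is at most $3G/(\mu_k\sqrt{T_k})$. Corollary 3.6 shows that they separate in this phase with probability at most $\rho2^{-k}$. Summing over $k$ proves the claim.

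*Part 2.* Now $\|\gamma-g_t\|\le2G$. Hoeffding's lemma gives, for $\lambda>0$,

$$Ee^{\lambda\|y_t\|^2}\le e^{4\lambda G^2}\,Ee^{(\lambda+8G^2\lambda^2)\|y_{t-1}\|^2}.$$

For $\lambda_t=1/(8G^2(t+1))$ we have $\lambda_t+8G^2\lambda_t^2\le\lambda_{t-1}$. By induction, $Ee^{\lambda_t\|y_t\|^2}\le\sqrt{t+1}$.

Suppose that all workers share $x_{k-1}$. Except with probability $\delta/(2K)$, all their last iterates in phase $k$ are then within distance

$$r_k=\frac{CG\sqrt{\ln(WT/\delta)}}{\mu_k\sqrt{T_k}}$$

of each other, for an absolute constant $C$. Take $h_k=r_k/\sqrt\beta$, so that $A=d\ln(WT/\delta)/\beta$. In each phase apply Theorem 3.7 with $\Delta=\sqrt\beta$ and failure probability $\delta/(2KW)$. A union bound completes the proof. ∎

### Proof of Theorem 3.9

Put $\mu=G\sqrt{d/T}/(10\rho B)$, so that $\mu B\le G/10$. Let $\omega(x)=\|x\|^2/2$ for $\|x\|\le2B$, and $\omega(x)=2B\|x\|-2B^2$ otherwise. Consider

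$$f_u(x)=\mu\big(\omega(x)-\langle u,x\rangle\big),$$

with additive gradient noise $N(0,\frac{G^2}{2d}I)$. For $\|u\|\le B$ this is a valid instance with minimizer $u$, and

$$f_u(x)-f_u(u)\ge\tfrac\mu2\min(\|x-u\|,B)^2. \tag{6}$$

Draw $u\sim N(0,\lambda^2I)$ with $\lambda^2=B^2/(100d)$. Then $\Pr[\|u\|>B]\le e^{-d}\le\rho$.

Each oracle answer is equivalent to a Gaussian observation of $u$. A worker's sufficient statistic is $X\sim N(u,\sigma^2I)$, where $\sigma^2/\lambda^2=5000\rho^2/d$. Its output $\hat x$ is therefore a function of $X$, the shared seed, and private randomness that is independent of $u$.

Suppose that the expected excess loss is at most $10^{-6}\mu B^2$ on every instance. Call a run *accurate* if $\|\hat x-X\|\le B/50$. By (6) and Markov's inequality, a run is accurate with probability at least $7/8$ when $d$ is large.

The statistics of the two workers have correlation $\cos\theta=\lambda^2/(\lambda^2+\sigma^2)$. For large $d$ we have $\sigma^2/\lambda^2\le\theta^2\le3\sigma^2/\lambda^2$. Let $k=\lfloor1/(8\rho)\rfloor$, let $Y,Y'$ be independent standard Gaussian vectors, and put

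$$X_j=\sqrt{\lambda^2+\sigma^2}\,\big(Y\cos j\theta+Y'\sin j\theta\big),\qquad0\le j\le k .$$

Run the algorithm on every $X_j$, with the same seed and independent private randomness. Consecutive runs have the joint law of the two workers, so they disagree with probability at most $2\rho$. Hence runs $0$ and $k$ agree and are both accurate with probability at least $1/2$. For large $d$, their correlation $r=\cos k\theta$ satisfies $r\ge0$ and $1-r\ge6/d$.

Now fix the seed, and partition $\mathbb R^d$ into cubes $C$ of diameter $B/200$. Let $F_C(x)$ be the probability that a run with statistic $x$ is accurate and has its output in $C$. This function is supported in a ball of radius $B/40=\lambda\sqrt d/4$. Multiplying the volume of this ball by the maximum of the Gaussian density gives

$$EF_C(X_0)\le(e/16)^{d/2}\le e^{-d/2}.$$

Gaussian hypercontractivity (Nelson, 1973) states that $E[F(X_0)F(X_k)]\le\big(EF(X_0)^{1+r}\big)^{2/(1+r)}$ for $F\ge0$. Since $0\le F_C\le1$ and $\sum_CEF_C(X_0)\le1$,

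$$\sum_CE[F_C(X_0)F_C(X_k)]\le\max_C\big(EF_C(X_0)\big)^{(1-r)/2}\le e^{-3/2}<\tfrac12 .$$

This holds for every seed, which contradicts the probability $1/2$ found above. The theorem follows with $c=10^{-7}$. ∎
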